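\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\renewcommand{\P}{\mathbb P}
\newcommand{\sD}{\mathscr D}
\newcommand{\sE}{\mathscr E}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\sR}{\mathscr R}
\newcommand{\sY}{\mathscr Y}
\newcommand{\calL}{\mathcal L}
\newcommand{\calF}{\mathcal F}
\newcommand{\calI}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}

\title{A sharp pathwise well-posedness theorem for infinite dimensional stochastic linear systems}
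\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regular linear systems on Hilbert spaces, with unbounded control and observation operators, perturbed by a bounded multiplicative noise $\sM X\,dW$. Lahbiri and Hadd proved that such systems are well-posed in mean square. We strengthen their conclusion under the same assumptions on the system. First, we bound a class of convex trace functions of any finite family of states and outputs by the same functions of the data times one log-normal factor. The mean-square estimate is the quadratic, rank one case. Second, let $T$ be the semigroup of the system and let $\|T(t)\sM\|\le m$ on $[0,\alpha]$. We prove that the system is almost surely well-posed on $[0,\alpha]$, uniformly in the data, on every Hilbert space of initial states and inputs whose embedding in the usual data space has singular values $O(\exp(-m\sqrt{2\alpha\log n}))$. Finally, we show that this condition cannot be weakened for this class of systems: it is necessary for a transport system driven by one Brownian motion. The constant $m\sqrt{2\alpha}$ is optimal even for scalar inputs and outputs and zero initial state.
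\end{abstract}

\noindent\textbf{Key words.} Stochastic well-posed systems, regular linear systems, Yosida extensions, random operators, singular values

\smallskip
\noindent\textbf{AMS subject classifications.} 93E03, 93C25, 60H15, 60H25

\section{Introduction}\label{sec:intro}
The theory of well-posed and regular linear systems is a common framework for partial differential equations that are controlled and observed at the boundary, see \cite{TW,W1,W2}. A stochastic counterpart was introduced by L\"u \cite{Lu}, and the port-Hamiltonian case was treated in \cite{LW}. Lahbiri and Hadd \cite{LH} proved that every regular system remains well-posed after the addition of a bounded multiplicative noise. Related methods have been applied to unbounded nonlinear perturbations \cite{FH}, boundary delays \cite{HL} and boundary noise \cite{FHR}; see also \cite{Cov} for Lyapunov criteria when the noise is fed by admissible observations. The well-posedness estimates of this theory hold in mean square: one fixes the data and then averages over the noise. They do not say whether the system has a finite gain along a given path of the noise.

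In this paper we determine how much compactness of the data is needed, in the class of systems of \cite{LH}, to obtain such a pathwise gain. We begin with some notation. The spaces $H,U,\sY$ are separable complex Hilbert spaces; real systems are covered by complexification. The filtered probability space $(\Omega,\calF,\F,\P)$, $\F=(\calF_t)_{t\ge0}$, satisfies the usual conditions and carries a finite or countable family $(W_k)$ of independent real $\F$-Brownian motions. The operator $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on $H$ with extrapolation space $H_{-1}$. For a family $L=(L_k)$ of bounded operators between two Hilbert spaces we put
\[
\|L\|_{rc}^2:=\max\Big\{\sup_{\|x\|\le1}\sum_k\|L_kx\|^2,\ \sup_{\|y\|\le1}\sum_k\|L_k^*y\|^2\Big\}.
\]
For a single operator this is the operator norm. Also $\|RL\|_{rc}\le\|R\|\,\|L\|_{rc}$, where $RL=(RL_k)$.

We study the system
\begin{equation}\label{sys}
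\begin{cases}
dX(t)=(AX(t)+Bu(t))\,dt+\sum_k\sM_kX(t)\,dW_k(t),\quad X(0)=\xi,\\
Y(t)=CX(t),
\end{cases}
\end{equation}
on a fixed interval $[0,\alpha]$, with $B\in\calL(U,H_{-1})$, $C\in\calL(D(A),\sY)$ and $\sM=(\sM_k)\subset\calL(H)$. Our hypothesis is the following.
\begin{itemize}
\item[\textbf{(H)}] The triple $(A,B,C)$ is regular with feedthrough zero, and $m>0$ is a number such that $\|T(t)\sM\|_{rc}\le m$ for $0\le t\le\alpha$.
\end{itemize}
We write $\sigma:=m\sqrt\alpha$. In the setting of \cite{LH} there is one Brownian motion and one bounded operator $\sM$, so such an $m$ always exists. The spaces of deterministic and of adapted data are
\[
\sD:=H\times L^2(0,\alpha;U),\qquad \sD_\F:=L^2_{\calF_0}(\Omega,H)\times L^2_\F(0,\alpha;U)\subset L^2(\Omega,\sD),
\]
where $L^2_\F$ denotes square integrable progressively measurable processes. Let $C_\Lambda$ be the Yosida extension of $C$. If $X$ is the mild solution with data $z=(\xi,u)$, we set
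\[
\Sigma z:=(X(\alpha),X,C_\Lambda X)\in\sR:=H\times L^2(0,\alpha;H)\times L^2(0,\alpha;\sY).
\]
The well-posedness theorem of Lahbiri and Hadd \cite[Theorem 2.15]{LH}, together with their bound for the state, says that $X(t)\in D(C_\Lambda)$ for a.e.\ $t$, $\P$-a.s., and that
\begin{equation}\label{LH}
\E\|\Sigma z\|^2_\sR\le c^2\,\E\|z\|_\sD^2,\qquad z\in\sD_\F.
\end{equation}

In Section \ref{sec:rep}, we express $\Sigma z$ through a single stochastic integral, with values in a Hilbert space all of whose elements give trajectories in $D(C_\Lambda)$. This will make the exceptional null set independent of the data.

In Section \ref{sec:est}, we regard $d$ data as the columns of an operator $J:\C^d\to\sD$, and we prove that
\begin{equation}\label{intro-main}
\E\sum_nf\big(s_n(\Sigma J)\big)\le\E\sum_nf\big(c\,e^{\mu\sqrt\alpha\,g}s_n(J)\big),
\end{equation}
see Theorem \ref{thm:main}. Here $s_n$ are the singular values, $g$ is an independent standard Gaussian variable, and $f$ runs through a class of convex functions that contains $x^2$, $x^p$ for $p\ge3$, and $(x-r)_+^3$ for $r\ge0$. The constant $c$ is independent of $d$, $J$ and $f$. One can take $\mu=m$ for deterministic data and any $\mu>m$ for adapted data. The estimate \eqref{LH} is the case $d=1$, $f(x)=x^2$.

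In Section \ref{sec:path}, we consider a Hilbert space $\sE\hookrightarrow\sD$ whose embedding has singular values
\begin{equation}\label{decay}
s_n(\sE)=O\big(e^{-\sigma\sqrt{2\log n}}\big).
\end{equation}
We show that, outside one null set, the solutions for all $(\xi,u)\in\sE$ satisfy $X(t)\in D(C_\Lambda)$ for a.e.\ $t$ and
\begin{equation}\label{intro-path}
\|X(\alpha)\|_H+\|C_\Lambda X\|_{L^2(0,\alpha;\sY)}\le K(\omega)\,\|(\xi,u)\|_\sE,
\end{equation}
where $K$ has a log-normal tail bound, see Theorem \ref{thm:path}. From \eqref{LH} alone one obtains \eqref{intro-path} only when $\sum_n s_n(\sE)^2<\infty$. The rate in \eqref{decay} is slower than every power of $n$. For the Schr\"odinger system of \cite[Example 2.16]{LH} in dimension $N$, with a Lipschitz noise coefficient, it reduces the extra smoothness of the data from more than $N/2$ derivatives to an arbitrarily small positive amount.

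In Section \ref{sec:sharp}, we prove that \eqref{decay} is the exact condition on the numbers $s_n(\sE)$ that guarantees this conclusion for all systems satisfying (H), see Theorem \ref{thm:sharp}. Theorem \ref{thm:siso} shows that the constant in the exponent is already optimal for scalar input-output maps. These are statements about the class (H). A particular system may need less.

Pathwise boundedness has mostly been studied for equations without input and output, as the problem of the existence of a stochastic flow. Skorokhod \cite{Sk} gave a diagonal counterexample with infinitely many Brownian motions. Flandoli \cite{Fl} obtained flows by solving the equation in the Hilbert--Schmidt class, and Goldys and Peszat \cite[Section 5]{GP} extended this method to Schatten classes (see also Remark \ref{rem:flow}). Restrictions of Gaussian random operators to compact sets are considered in \cite{Ko}. The closest quantitative result is due to Huang, Niles-Weed, Tropp and Ward \cite[Theorem 5.1 and Corollary 5.4]{HNTW}. They use the uniform smoothness of Schatten classes \cite{BCL} to bound products of independent $d\times d$ matrices, and a growth factor of the form $\exp\sqrt{2v\log d}$ appears in their work. At the rate \eqref{decay}, a bound of this kind gives only a constant for each block of comparable singular values, and these constants cannot be summed. This is why we need functions other than powers in \eqref{intro-main}.

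\section{Representation of the output process}\label{sec:rep}
This section collects the facts that we need from systems theory and then gives a formula for $\Sigma$.

\subsection{Regular systems and mild solutions}
The Yosida extension of $C$ is
\[
C_\Lambda h:=\lim_{\lambda\to+\infty}C\lambda R(\lambda,A)h,
\]
and $D(C_\Lambda)$ is the set of $h\in H$ for which this limit exists in $\sY$. The triple $(A,B,C)$ is well-posed if and only if $B$ and $C$ are admissible and a transfer function $\mathbb G$ of the triple is bounded on a right half-plane \cite{CW}. It is regular with feedthrough zero if, in addition, $\mathbb G(\lambda)\to0$ strongly as $\lambda\to+\infty$ on the real axis \cite{W2}. For $z=(\xi,u)\in\sD$ we write
\[
\Theta_tz:=T(t)\xi+\int_0^tT_{-1}(t-s)Bu(s)\,ds .
\]
The following facts can be found in \cite{W1,W2} and \cite[Chapter 4]{TW}.

\begin{theorem}\label{thm:weiss}
Let $(A,B,C)$ be regular with feedthrough zero.
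\begin{enumerate}
\item[(i)] The family $(\Theta_t)_{0\le t\le\alpha}\subset\calL(\sD,H)$ is strongly continuous. For $z\in\sD$ one has $\Theta_tz\in D(C_\Lambda)$ for a.e.\ $t$, and $z\mapsto C_\Lambda\Theta_\bullet z$ is bounded from $\sD$ to $L^2(0,\alpha;\sY)$.
\item[(ii)] Let $\beta>0$ exceed the growth bound of $T$. Then $\Psi h:=C_\Lambda T(\cdot)h$ defines a bounded operator from $H$ to $L^2_\beta:=L^2(\R_+,e^{-2\beta t}dt;\sY)$, and
$CR(\lambda,A)h=\int_0^\infty e^{-\lambda t}(\Psi h)(t)\,dt$ for $\lambda>\beta$.
\end{enumerate}
\end{theorem}

Let $\sR_\Lambda$ be the linear subspace of all $(v,x,y)\in\sR$ such that $x(t)\in D(C_\Lambda)$ and $C_\Lambda x(t)=y(t)$ for a.e.\ $t$. It need not be closed. By (i), the operator
\[
\Pi_0z:=(\Theta_\alpha z,\Theta_\bullet z,C_\Lambda\Theta_\bullet z)
\]
belongs to $\calL(\sD,\sR)$ and has its range in $\sR_\Lambda$.

Under (H), each $z\in\sD_\F$ determines a unique mild solution, that is, an adapted mean-square continuous process with
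\begin{equation}\label{mild}
X(t)=\Theta_tz+\sum_k\int_0^tT(t-s)\sM_kX(s)\,dW_k(s).
\end{equation}
This follows by the usual Picard iteration \cite[Chapter 7]{DZ}. With the Burkholder--Davis--Gundy inequality, the same iteration gives
\begin{equation}\label{moments}
\sup_{t\le\alpha}\|X(t)\|_{L^p(\Omega,H)}\le c(p,m,\alpha)\sup_{t\le\alpha}\|\Theta_tz\|_{L^p(\Omega,H)},\qquad 2\le p<\infty .
\end{equation}
We always use progressively measurable versions.

\subsection{The Yosida extension along stochastic convolutions}
In \cite[Proposition 2.13]{LH}, the almost everywhere convergence that defines $C_\Lambda$ is obtained along a subsequence of $\lambda$, which may depend on the data. We need the full limit, for all data at once. We obtain it by controlling an error term with a square function, a classical device in harmonic analysis \cite{St}.

\begin{proposition}\label{prop:rep}
Assume {\rm(H)}. There are a separable Hilbert space $\sK$, a strongly continuous family of contractions $\Gamma(s):H\to\sK$, $0\le s\le\alpha$, and an operator $\Pi_1\in\calL(\sK,\sR)$ with range in $\sR_\Lambda$, depending only on $A,C,\alpha$, with the following property. For each $z\in\sD_\F$, the mild solution satisfies $X(t)\in D(C_\Lambda)$ for a.e.\ $t$, $\P$-a.s., and
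\begin{equation}\label{rep}
\Sigma z=\Pi_0z+\Pi_1\calI z,\qquad \calI z:=\sum_k\int_0^\alpha\Gamma(s)\sM_kX(s)\,dW_k(s).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathscr V$ be the Hilbert space of locally absolutely continuous functions $\psi:[4\beta,\infty)\to\sY$ with
\[
\|\psi\|_{\mathscr V}^2:=\int_{4\beta}^\infty\big(\|\psi(\lambda)\|^2+\|\lambda\psi'(\lambda)\|^2\big)\frac{d\lambda}\lambda<\infty .
\]
In the variable $\log\lambda$ this is the space $W^{1,2}$ on a half-line. Hence point evaluations are bounded on $\mathscr V$, and every $\psi\in\mathscr V$ tends to zero at infinity. Let $\mathscr G$ be the set of all
$(x,y,\varrho)\in L^2(0,\alpha;H)\times L^2_\beta\times L^2(0,\alpha;\mathscr V)$
such that, for every $\lambda\ge4\beta$,
\begin{equation}\label{graph}
C\lambda R(\lambda,A)x(t)=\lambda\int_0^\infty e^{-\lambda r}y(t+r)\,dr-\varrho(t)(\lambda)\quad\text{for a.e. }t\in(0,\alpha).
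\end{equation}
For fixed $\lambda$, both sides are bounded linear maps into $L^2(0,\alpha;\sY)$. Thus $\mathscr G$ is a closed subspace.

Let $(x,y,\varrho)\in\mathscr G$. For $t$ outside a null set, \eqref{graph} holds for all rational $\lambda\ge4\beta$, and then for all $\lambda\ge4\beta$ by continuity. If $t$ is also a Lebesgue point of $y$, the right-hand side tends to $y(t)$ as $\lambda\to\infty$. Therefore
\begin{equation}\label{ingraph}
x(t)\in D(C_\Lambda)\quad\text{and}\quad C_\Lambda x(t)=y(t)\quad\text{for a.e. }t\in(0,\alpha).
\end{equation}

For $h\in H$ and $s\in[0,\alpha]$, put $\psi(\lambda):=CR(\lambda,A)h$ and
\begin{gather*}
x_s(t):=\mathbf 1_{\{t>s\}}T(t-s)h,\qquad y_s(t):=\mathbf 1_{\{t>s\}}(\Psi h)(t-s),\\
\varrho_s(t)(\lambda):=\mathbf 1_{\{t<s\}}\lambda e^{-\lambda(s-t)}\psi(\lambda).
\end{gather*}
Theorem \ref{thm:weiss}(ii), used separately for $t>s$ and $t<s$, shows that this triple satisfies \eqref{graph}. To estimate $\varrho_s$, note that
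\[
\lambda\partial_\lambda\big(\lambda e^{-\lambda r}\psi\big)=\lambda e^{-\lambda r}\big((1-\lambda r)\psi+\lambda\psi'\big),\qquad \int_0^\infty e^{-2v}(1-v)^2dv=\tfrac14 .
\]
Integrating first in $r=s-t$, we obtain
\begin{equation}\label{square}
\int_{-\infty}^s\|\varrho_s(t)\|^2_{\mathscr V}\,dt\le\int_{4\beta}^\infty\big(\|\psi(\lambda)\|^2+\|\lambda\psi'(\lambda)\|^2\big)d\lambda .
\end{equation}
Let $\phi(t):=e^{-\beta t}\|(\Psi h)(t)\|$. For $\lambda\ge4\beta$,
\[
\|\psi(\lambda)\|+\|\lambda\psi'(\lambda)\|\le\int_0^\infty(1+\lambda t)e^{-3\lambda t/4}\phi(t)\,dt\le4\int_0^\infty e^{-\lambda t/2}\phi(t)\,dt .
\]
The Laplace transform has norm $\sqrt\pi$ on $L^2(\R_+)$, so \eqref{square} is at most $32\pi\|\Psi h\|^2_{L^2_\beta}$. It follows that $(x_s,y_s,\varrho_s)$ lies in $\mathscr G$, with norm at most a constant times $\|h\|$. It depends continuously on $s$, by the continuity of translations in $L^2$.

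Now let $\sK:=H\times\mathscr G$ and define
\[
\Gamma(s)h:=\gamma^{-1}\big(T(\alpha-s)h,x_s,y_s,\varrho_s\big),\qquad \Pi_1(v,x,y,\varrho):=\gamma\,(v,x,y|_{(0,\alpha)}),
\]
with $\gamma$ so large that each $\Gamma(s)$ is a contraction. By \eqref{ingraph}, the range of $\Pi_1$ lies in $\sR_\Lambda$. By \eqref{mild} and the stochastic Fubini theorem, the first two components of $\Pi_0z+\Pi_1\calI z$ are $X(\alpha)$ and $X$. This vector belongs to $\sR_\Lambda$, so its third component is $C_\Lambda X$.
\end{proof}

By \eqref{moments} and It\^o's isometry, $\calI$ is bounded from $\sD_\F$ to $L^2(\Omega,\sK)$.

\section{A log-normal estimate for input-output stochastic linear systems}\label{sec:est}
The aim of this section is to prove \eqref{intro-main}. We first treat martingales and then pass to the equation \eqref{mild}.

\subsection{Trace functions of operator valued martingales}
\begin{definition}
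We denote by $\mathfrak F$ the set of $f\in C^2([0,\infty))$ such that $f(0)=f'(0)=0$ and $f''$ is nonnegative, nondecreasing, convex and of at most polynomial growth. We put $f^\sharp(x):=xf'(x)-f(x)=\int_0^xrf''(r)\,dr$. For an operator $N$ from $\C^d$ to a Hilbert space and a function $\varphi$ with $\varphi(0)=0$, we put $\tau_\varphi(N):=\sum_n\varphi(s_n(N))$.
\end{definition}

Every $f\in\mathfrak F$ is nondecreasing and convex. In particular $f(e^\delta x)\ge\delta xf'(x)$ for $\delta>0$. Hence, for bounded $R$, $c\ge1$ and $\delta>0$,
\begin{equation}\label{elem}
\tau_f(RN)\le\tau_f(\|R\|N),\qquad c\,\tau_f(N)\le\tau_f(cN),\qquad 0\le\tau_{f^\sharp}(N)\le\delta^{-1}\tau_f(e^\delta N).
\end{equation}

\begin{lemma}\label{lem:hess}
Let $f\in\mathfrak F$ and let $F$ be a finite dimensional Hilbert space. Then $\tau_f$ is convex and of class $C^2$ on the real vector space $\calL(\C^d,F)$. If $L=(L_k)\subset\calL(H,F)$ satisfies $\|L\|_{rc}\le1$ and $Z\in\calL(\C^d,H)$, then
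\begin{equation}\label{hess}
\sum_kD^2\tau_f(N)[L_kZ,L_kZ]\le\sum_ns_n(N)^2f''(s_n(N))+2\tau_{f^\sharp}(Z).
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi(x):=f(|x|)$ is $C^2$ on $\R$, and $\varphi''$ is nonnegative and convex. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bh}, applied to $\varphi'$, the map $S\mapsto\tr\varphi(S)$ is $C^2$ on Hermitian matrices. Its second derivative in a direction $V$ is
\begin{equation}\label{DK}
\sum_{i,j}|V_{ij}|^2\int_0^1\varphi''\big(r\lambda_i+(1-r)\lambda_j\big)\,dr ,
\end{equation}
where $\lambda_i$ are the eigenvalues of $S$ and $V$ is written in an eigenbasis of $S$. The integral lies between $0$ and $\frac12(\varphi''(\lambda_i)+\varphi''(\lambda_j))$, so \eqref{DK} lies between $0$ and $\tr(\varphi''(S)V^2)$. Since
$\tau_f(N)=\frac12\tr\varphi\big(\begin{smallmatrix}0&N^*\\N&0\end{smallmatrix}\big)$,
we get, for $V\in\calL(\C^d,F)$,
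\begin{equation}\label{twotraces}
0\le D^2\tau_f(N)[V,V]\le\tfrac12\tr\big(f''(|N|)V^*V\big)+\tfrac12\tr\big(f''(|N^*|)VV^*\big).
\end{equation}

Let $Z=\sum_jy_j\langle\cdot,b_j\rangle b_j'$ be a singular value decomposition. Let $(a_i)$ and $(a_i')$ be orthonormal eigenbases of $|N|$ and $|N^*|$, with eigenvalues $x_i$ and $x_i'$. Take $V=L_kZ$ and sum over $k$. The two traces in \eqref{twotraces} then contribute at most
\[
\sum_{i,j}p_{ij}f''(x_i)y_j^2\quad\text{and}\quad\sum_{i,j}p'_{ij}f''(x'_i)y_j^2,
\]
where $p_{ij}:=|\langle a_i,b_j\rangle|^2$ and $p_{ij}':=\sum_k|\langle L_kb_j',a_i'\rangle|^2$. All row and column sums of $p$ are at most one. The same holds for $p'$, because $\|L\|_{rc}\le1$. As $f''$ is nondecreasing, we have for all $x,y\ge0$
\[
f''(x)(y^2-x^2)\le\int_x^y2rf''(r)\,dr\le2f^\sharp(y).
\]
Thus each of the two double sums is bounded by the right-hand side of \eqref{hess}.
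\end{proof}

Convexity of $\tau_f$ carries over to infinite dimensional target spaces, since two operators on $\C^d$ take their values in a common finite dimensional subspace.

As in the mean comparison of scalar diffusions \cite{Ha}, we let the test function evolve by the backward equation of the comparison process. Given $\mu>0$, $f\in\mathfrak F$ and a standard Gaussian variable $g$, set
\[
f_t(x):=\E f(xG_{\alpha-t}),\qquad G_r:=\exp\big(\mu\sqrt r\,g-\mu^2r/2\big),\qquad 0\le t\le\alpha .
\]
Since $f_t''(x)=\E[G_{\alpha-t}^2f''(xG_{\alpha-t})]$, each $f_t$ belongs to $\mathfrak F$, and $f_t''(x)$ is jointly continuous in $(t,x)$. It\^o's formula for geometric Brownian motion gives
\begin{equation}\label{backward}
\partial_tf_t(x)=-\tfrac12\mu^2x^2f_t''(x),\qquad f(x)=f_\alpha(x)\le f_t(x)\le f_0(x)\le\E f\big(xe^{\mu\sqrt\alpha\,g}\big).
\end{equation}

\begin{lemma}\label{lem:ito}
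Let $F$ be a separable Hilbert space, $t\in[0,\alpha]$ and $\theta\in[0,1]$. Let $L_k:[0,t]\to\calL(H,F)$ be strongly continuous with $\|L(s)\|_{rc}\le\mu$, and let $Z_1,Z_2\in L^2_\F(0,t;\calL(\C^d,H))$. For a deterministic $N(0)\in\calL(\C^d,F)$, put
\[
N(r):=N(0)+\sum_k\int_0^rL_k(s)\big(\theta Z_1(s)+(1-\theta)Z_2(s)\big)dW_k(s),\qquad r\le t.
\]
Then
\[
\E\,\tau_{f_t}(N(t))\le\tau_{f_0}(N(0))+\mu^2\int_0^t\E\big[\tau_{f_s^\sharp}(Z_1(s))+\tau_{f_s^\sharp}(Z_2(s))\big]ds .
\]
\end{lemma}

\begin{proof}
Suppose first that $\dim F<\infty$. By \eqref{DK} and \eqref{backward}, the function $(s,N)\mapsto\tau_{f_s}(N)$ is of class $C^{1,2}$, so It\^o's formula applies to $\tau_{f_s}(N(s))$. The Hessian is a nonnegative quadratic form, hence convex in the direction. By Lemma \ref{lem:hess}, the second order term is at most
\[
\frac{\mu^2}2\sum_ns_n(N)^2f_s''(s_n(N))+\mu^2\theta\,\tau_{f_s^\sharp}(Z_1)+\mu^2(1-\theta)\,\tau_{f_s^\sharp}(Z_2).
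\]
The first sum is cancelled by the time derivative, by \eqref{backward}. We stop the local martingale term, take expectations and use Fatou's lemma to obtain the claim.

In general, apply this to $P_jN$, where $P_j$ are finite rank orthogonal projections on $F$ that tend strongly to the identity, and use Fatou's lemma again.
\end{proof}

\subsection{The main estimate}
Given $z_1,\dots,z_d\in\sD_\F$, let $J:\C^d\to\sD$ be the random operator with columns $z_j$. We write $\Sigma J$ and $\calI J$ for the random operators with columns $\Sigma z_j$ and $\calI z_j$. Our first main result reads as follows.

\begin{theorem}\label{thm:main}
Assume {\rm(H)} and let $\mu\ge m$. There is a constant $c$, depending only on $A,B,C,\alpha,m,\mu$, with the following property. Let $d\ge1$ and $z_1,\dots,z_d\in\sD_\F$. If $\mu=m$, assume that the $z_j$ are deterministic. Then the corresponding mild solutions belong to $D(C_\Lambda)$ for a.e.\ $t$, $\P$-a.s., and
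\begin{equation}\label{main}
\E\,\tau_f(\Sigma J)\le\E\,\tau_f\big(c\,e^{\mu\sqrt\alpha\,g}J\big)\qquad\text{for all }f\in\mathfrak F,
\end{equation}
where $g$ is a standard Gaussian variable independent of $J$. The same inequality holds with $\calI J$ in place of $\Sigma J$.
\end{theorem}

\begin{proof}
The assertion on $D(C_\Lambda)$ is in Proposition \ref{prop:rep}. In Steps 1--3 we assume that $\|J\|$ is a bounded random variable.

\emph{Step 1: an integral inequality.} Let $Z(t):\C^d\to H$ have the $d$ mild solutions as columns, and let $\theta:=m/\mu$ and $\gamma_0:=\sup_{t\le\alpha}\|\Theta_t\|$. Define
\[
\begin{array}{llll}
Z_1(t):=Z(t),&Z_2(t):=0,&\gamma:=\gamma_0,&\text{if }\mu=m,\\[3pt]
Z_1(t):=Z(t)-\Theta_tJ,&Z_2(t):=\dfrac m{\mu-m}\Theta_tJ,&\gamma:=\dfrac{e\,m\gamma_0}{\mu-m},&\text{if }\mu>m.
\end{array}
\]
In both cases $Z=\frac\mu m(\theta Z_1+(1-\theta)Z_2)$. Fix $t$. By \eqref{mild}, $Z_1(t)$ is the final value $N(t)$ of a martingale as in Lemma \ref{lem:ito}, with $L(s)=\frac\mu mT(t-s)\sM$. Its initial value is the deterministic operator $\Theta_tJ$ if $\mu=m$, and zero if $\mu>m$. For $a>0$ put
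\[
V(t,a):=\E\,\tau_{f_t}\big(e^{-a}Z_1(t)\big),\qquad V_0:=\E\,\tau_{f_0}(\gamma J),\qquad V_1:=(1+\mu^2\alpha)V_0 .
\]
The function $V$ is bounded, by \eqref{moments} and the polynomial growth of $f_0$. From \eqref{elem} and \eqref{backward},
\begin{equation}\label{Z2}
\tau_{f_0}(e^{-a}N(0))\le V_0,\qquad \E\,\tau_{f_s^\sharp}(e^{-a}Z_2(s))\le\E\,\tau_{f_0}(eZ_2(s))\le V_0 .
\end{equation}
Apply Lemma \ref{lem:ito} to $e^{-a}N$ and use the last inequality of \eqref{elem}. For any continuous function $\delta:[0,t]\to(0,a)$ this gives
\begin{equation}\label{volterra}
V(t,a)\le V_1+\mu^2\int_0^t\frac{V(s,a-\delta(s))}{\delta(s)}\,ds .
\end{equation}

\emph{Step 2: solving the inequality.} We use the weighted supremum argument known from the Cauchy--Kovalevskaya theorem \cite{Wa}. Let $\nu:=8\mu^2$, $a_*:=2\nu\alpha$ and
\[
S:=\sup\big\{(a-\nu t)V(t,a):\ 0\le t\le\alpha,\ \nu t<a\le a_*\big\}<\infty .
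\]
For $(t,a)$ in this region, choose $\delta(s):=(a-\nu s)/2$. Then $a-\delta(s)-\nu s=\delta(s)$, and so $V(s,a-\delta(s))\le S/\delta(s)$. Now \eqref{volterra} yields
\[
V(t,a)\le V_1+4\mu^2S\int_0^t\frac{ds}{(a-\nu s)^2}\le V_1+\frac S{2(a-\nu t)} .
\]
Hence $S\le a_*V_1+S/2$. Since $a_*-\nu t\ge a_*/2$, we conclude that
\begin{equation}\label{statebound}
V(t,a_*)\le4V_1,\qquad0\le t\le\alpha .
\end{equation}

\emph{Step 3: the estimate for $\calI J$.} Hypothesis (H) at $t=0$ gives $\|\sM\|_{rc}\le m$. Thus Lemma \ref{lem:ito} applies to $e^{-a_*-1}\calI J$, with $t=\alpha$, $N(0)=0$ and $L(s)=\frac\mu m\Gamma(s)\sM$. By \eqref{elem} with $\delta=1$, \eqref{Z2} and \eqref{statebound},
\[
\E\,\tau_f\big(e^{-a_*-1}\calI J\big)\le\mu^2\alpha(4V_1+V_0)\le5\mu^2\alpha(1+\mu^2\alpha)\,\E\,\tau_{f_0}(\gamma J).
\]
We replace $J$ by $e^{a_*+1}J$, move the prefactor inside $\tau_{f_0}$ by \eqref{elem}, and use \eqref{backward}. The result is
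\begin{equation}\label{mainI}
\E\,\tau_f(\calI J)\le\E\,\tau_f\big(c_1e^{\mu\sqrt\alpha\,g}J\big),\qquad c_1:=\gamma e^{a_*+1}\max\{1,5\mu^2\alpha(1+\mu^2\alpha)\}.
\end{equation}

\emph{Step 4: conclusion.} For general $z_j=(\xi_j,u_j)$, let $\Omega_n:=\{\sum_j\|\xi_j\|^2\le n\}$. Let $t_n$ be the first time at which $\sum_j\int_0^t\|u_j\|^2ds$ reaches $n$, or $\alpha$ if there is none. The columns $\mathbf 1_{\Omega_n}(\xi_j,\mathbf 1_{[0,t_n]}u_j)$ define a bounded adapted family $J_n$. It is obtained from $J$ by a random orthogonal projection of $\sD$, so its singular values are at most those of $J$. Moreover $J_n\to J$, and hence $\calI J_n\to\calI J$, in mean square. Fatou's lemma along a subsequence extends \eqref{mainI} to $J$. Finally, by \eqref{rep} and convexity,
\[
\tau_f(\Sigma J)\le\tfrac12\tau_f(2\|\Pi_0\|J)+\tfrac12\tau_f(2\|\Pi_1\|\calI J).
\]
In view of \eqref{backward} and \eqref{mainI}, the theorem holds with $c:=\max\{2\|\Pi_0\|,2\|\Pi_1\|c_1,c_1\}$.
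\end{proof}

\begin{remark}
Take $f(x)=x^p$ with $p=2$ or $p\ge3$, and let $\|\cdot\|_{S_p}$ be the Schatten norm. Then \eqref{main} becomes
\[
\big(\E\|\Sigma J\|^p_{S_p}\big)^{1/p}\le c\,e^{p\mu^2\alpha/2}\big(\E\|J\|_{S_p}^p\big)^{1/p},
\]
with $c$ independent of $p$ and $d$. For $d=1$ and $p=2$ we recover \cite[Theorem 2.15]{LH}. The scalar equation $dX=mX\,dW$ shows that $\mu<m$ is impossible in general. We do not know whether \eqref{main} holds with $\mu=m$ for all adapted data. This case is not needed below.
\end{remark}

\section{Pathwise well-posedness}\label{sec:path}
In this section we move the supremum over the data inside the probability. By a \emph{data space} we mean a Hilbert space $\sE$ continuously embedded in $\sD$. We denote by $s_n(\sE)$, $n\ge1$, the approximation numbers of the embedding. If the embedding is compact, these are its singular values.

\begin{definition}
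The system \eqref{sys} is \emph{pathwise well-posed on $\sE$} if there is a map $\mathbf S:\Omega\to\calL(\sE,\sR)$ such that the range of $\mathbf S(\omega)$ lies in $\sR_\Lambda$ for every $\omega$, and $\mathbf Sz=\Sigma z$ almost surely for each $z\in\sE$.
\end{definition}

Since $\sE$ is separable, $\mathbf S$ is unique up to a null set and $\|\mathbf S\|$ is measurable. The definition implies \eqref{intro-path} with $K=\sqrt2\|\mathbf S\|$.

To identify $\mathbf S$ on random data we need a density lemma. For $t\in[0,\alpha]$, let $\sE_t$ be the closed subspace of all $(0,u)\in\sE$ with $u=0$ a.e.\ on $(0,t)$. We call $\eta\phi$ \emph{elementary} if $\eta$ is a bounded scalar random variable and either $\eta$ is $\calF_0$-measurable and $\phi\in\sE$, or $\eta$ is $\calF_t$-measurable and $\phi\in\sE_t$ for some $t$.

\begin{lemma}\label{lem:dense}
The elementary data span a dense subspace of $\sD_\F\cap L^2(\Omega,\sE)$ for the norm of $L^2(\Omega,\sE)$.
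\end{lemma}

\begin{proof}
The intersection is closed in $L^2(\Omega,\sE)$. Let $h$ be an element of it that is orthogonal to all elementary data. Put $h_t:=\E[h\,|\,\calF_t]$, and let $P_t$ be the orthogonal projection of $\sE$ onto $\sE_t^\perp$. Orthogonality gives $h_0=0$ and $P_th_t=h_t$. The space $\sE_t$ is the kernel of the restriction map $R_t:\sE\to H\times L^2(0,t;U)$, so $\sE_t^\perp$ is the closure of the range of $R_t^*$. As $R_th$ is $\calF_t$-measurable, so is $P_th$. Therefore
\[
P_th=h_t,\qquad 0\le t\le\alpha .
\]
In $L^2(\Omega,\sE)$, the right-hand side is right-continuous because the filtration is. The left-hand side is left-continuous because $\bigcap_{s<t}\sE_s=\sE_t$. Hence $t\mapsto\E\|h_t\|^2_\sE$ is continuous.

Let $Q\phi:=\E[\langle\phi,h\rangle h]$, a nonnegative trace class operator on $\sE$. We have
\[
\langle P_tQ\phi,\psi\rangle=\E[\langle\phi,h\rangle\langle h_t,\psi\rangle]=\E[\langle\phi,h_t\rangle\langle h_t,\psi\rangle].
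\]
So $P_tQ$ is self-adjoint, which means that $P_t$ commutes with $Q$. If $\lambda_j$ are the distinct positive eigenvalues of $Q$ and $F_j$ the eigenspaces, then
\[
\E\|h_t\|_\sE^2=\tr(P_tQ)=\sum_j\lambda_j\dim(P_tF_j).
\]
Each dimension is a nondecreasing integer valued function of $t$. Since the sum is continuous, each is constant. As $P_\alpha=I$, we obtain $\E\|h\|_\sE^2=\E\|h_0\|_\sE^2=0$.
\end{proof}

We come to our second main result.

\begin{theorem}\label{thm:path}
Assume {\rm(H)} and recall that $\sigma=m\sqrt\alpha$. Let $\sE$ be a data space such that, for some $\rho>0$,
\[
s_n(\sE)\le\rho\,e^{-\sigma\sqrt{2\log n}},\qquad n\ge1 .
\]
Then the following assertions hold.
\begin{enumerate}
\item[(i)] The system \eqref{sys} is pathwise well-posed on $\sE$.
\item[(ii)] With a constant $c$ depending only on $A,B,C,\alpha,m$,
\[
\P\big(\|\mathbf S\|>c\rho\,e^{\sigma b}\big)\le2e^{9\sigma^2/2}\,e^{-b^2/2},\qquad b\ge1.
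\]
In particular, $\|\mathbf S\|$ has finite moments of all orders.
\item[(iii)] If $z\in\sD_\F\cap L^2(\Omega,\sE)$, then $(\Sigma z)(\omega)=\mathbf S(\omega)z(\omega)$ almost surely. Thus \eqref{intro-path} also holds almost surely for these adapted data.
\end{enumerate}
\end{theorem}

\begin{proof}
After rescaling the norm of $\sE$ we may take $\rho=1$. Let $(e_j)$ be an orthonormal basis of $\sE$, and let $J_d$ have the columns $e_1,\dots,e_d$. Then $s_n(J_d)\le s_n(\sE)\le e^{-\sigma\ell_n}$, where $\ell_n:=\sqrt{2\log n}$. The norms $\|\calI J_d\|$ increase with $d$ to a limit $K_0\in[0,\infty]$.

Let $b\ge1$. We apply \eqref{mainI} with $\mu=m$ to $f(x):=(x/r-1)_+^3\in\mathfrak F$, where $r:=c_1e^{\sigma b}$. Since $f\ge1$ on $[2r,\infty)$,
\[
\P(K_0>2r)\le\sup_d\E\,\tau_f(\calI J_d)\le\sum_{n\ge1}\E\big(e^{\sigma(g-\ell_n-b)}-1\big)_+^3 .
\]
For $x\ge0$,
\[
\E\big(e^{\sigma(g-x)}-1\big)_+^3\le\frac1{\sqrt{2\pi}}\int_0^\infty e^{3\sigma v}e^{-(x+v)^2/2}\,dv\le e^{9\sigma^2/2}e^{-x^2/2}.
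\]
Furthermore $e^{-(\ell_n+b)^2/2}\le e^{-b^2/2}\,n^{-1}e^{-\ell_n}$, and
\[
\sum_{n\ge1}n^{-1}e^{-\ell_n}\le1+\int_0^\infty e^{-\sqrt{2v}}\,dv=2 .
\]
Altogether,
\begin{equation}\label{tail}
\P\big(K_0>2c_1e^{\sigma b}\big)\le2e^{9\sigma^2/2}e^{-b^2/2}.
\end{equation}

In particular $K_0<\infty$ almost surely. On this event, $e_j\mapsto(\calI e_j)(\omega)$ extends to an operator $\mathbf I(\omega)\in\calL(\sE,\sK)$ of norm $K_0(\omega)$. Elsewhere put $\mathbf I(\omega):=0$. For $z\in\sE$, expansion in the basis and the mean-square continuity of $\calI$ show that $\mathbf Iz=\calI z$ almost surely. Define
\[
\mathbf S(\omega):=\Pi_0|_\sE+\Pi_1\mathbf I(\omega).
\]
Proposition \ref{prop:rep} gives (i). Since $\|\mathbf S\|\le\|\Pi_0\|+\|\Pi_1\|K_0$, the bound \eqref{tail} gives (ii).

For (iii), let $\eta\phi$ be elementary and let $X$ be the mild solution with data $\phi$. If $\phi\in\sE_t$, then $X=0$ on $[0,t]$. In either case of the definition, $\eta$ can therefore be moved inside the stochastic integrals in \eqref{mild}. So $\eta X$ is the mild solution with data $\eta\phi$, and $\Sigma(\eta\phi)=\eta\,\mathbf S\phi$. Both $z\mapsto\Sigma z$ and $z\mapsto\mathbf S(\cdot)z(\cdot)$ are linear on $\sD_\F\cap L^2(\Omega,\sE)$, and both turn convergence in $L^2(\Omega,\sE)$ into convergence in probability. Lemma \ref{lem:dense} completes the proof.
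\end{proof}

\begin{remark}
(i) The formula $\mathbf S(\omega)z(\omega)$ defines a state and an output for every $\sE$-valued random variable $z$, adapted or not. By Theorem \ref{thm:path}(iii) this extends the It\^o solution. By H\"older's inequality the extension is bounded from $L^p(\Omega,\sE)$ to $L^2(\Omega,\sR)$ for each $p>2$.

(ii) Summing \eqref{LH} over an orthonormal basis of $\sE$ gives a pathwise bound when $\sum_ns_n(\sE)^2<\infty$. No weaker decay condition follows from \eqref{LH} alone. Indeed, let $H=\ell^2$ with basis $(\mathsf e_k)_{k\ge0}$, let $A,B,C$ be zero, and let $\sM_kh=\langle h,\mathsf e_k\rangle\mathsf e_0$ for $k\ge1$. Then $\sum_k\|\sM_kh\|^2\le\|h\|^2$ and \eqref{LH} holds. The solution starting at $\mathsf e_k$ is $\mathsf e_k+W_k(t)\mathsf e_0$. Pathwise boundedness on the space with orthonormal basis $(r_k\mathsf e_k)_{k\ge1}$ forces $\sum_kr_k^2W_k(\alpha)^2<\infty$ almost surely, that is, $\sum_kr_k^2<\infty$. This example also shows that the condition on the adjoints in $\|\cdot\|_{rc}$ cannot be dropped.
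\end{remark}

\begin{example}
We return to the Schr\"odinger system of \cite[Example 2.16]{LH}. Let $\mathscr O\subset\R^N$, $N\ge2$, be a bounded domain with $C^3$ boundary $\overline{\Gamma_0}\cup\overline{\Gamma_1}$, where $\Gamma_0\neq\emptyset$ and $\Gamma_1$ are disjoint and relatively open. Consider
\[
\begin{cases}
dX=i\Delta X\,dt+qX\,dW\ \text{ in }\mathscr O,\qquad X(0)=\xi,\\
X=u\ \text{ on }\Gamma_0,\qquad X=0\ \text{ on }\Gamma_1,\qquad Y=i\,\partial_\nu(\Delta^{-1}X)|_{\Gamma_0},
\end{cases}
\]
with $H=H^{-1}(\mathscr O)$ and $U=\sY=L^2(\Gamma_0)$. We take $q\in W^{1,\infty}(\mathscr O)$, so that multiplication by $q$ is bounded on $H$. The deterministic system is regular with feedthrough zero \cite{GS}, and hence (H) holds. For $0<\varepsilon<1/2$ let
\[
\sE:=H^{-1+\varepsilon}(\mathscr O)\times H^\varepsilon((0,\alpha)\times\Gamma_0),
\]
where the second factor consists of restrictions from $(0,\alpha)\times\partial\mathscr O$. The standard estimates for Sobolev embeddings give $s_n(\sE)=O(n^{-\varepsilon/N})$. By Theorem \ref{thm:path} there is a random variable $K$, with finite moments of all orders, such that almost surely
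\[
\|X(\alpha)\|_{H^{-1}}+\|Y\|_{L^2((0,\alpha)\times\Gamma_0)}\le K\big(\|\xi\|_{H^{-1+\varepsilon}}+\|u\|_{H^\varepsilon}\big)\quad\text{for all }(\xi,u)\in\sE .
\]
\end{example}

\section{Optimality of the decay condition}\label{sec:sharp}
We now construct systems for which Theorem \ref{thm:path} cannot be improved. The model is Skorokhod's diagonal equation, see \cite{Sk} and \cite[Section 4]{GP}. Here there is only one Brownian motion $W$, and the transport makes different channels integrate orthogonal functions against it. We use the classical fact \cite[Theorem 1.5.3]{LLR} that independent standard Gaussian variables satisfy
\begin{equation}\label{max}
\max_{n\le N}g_n-\sqrt{2\log N}\longrightarrow0\quad\text{in probability.}
\end{equation}

\subsection{A transport system}
\begin{theorem}\label{thm:sharp}
Let $m,\alpha>0$. There is a system satisfying {\rm(H)}, with a contraction semigroup, one Brownian motion and $\|\sM\|=m$, that has the following property. For every nonincreasing sequence $r_n>0$ there is a data space $\sE$ with $s_n(\sE)=r_n$ on which the system is pathwise well-posed if and only if
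\[
\sup_n r_n\,e^{\sigma\sqrt{2\log n}}<\infty .
\]
\end{theorem}

\begin{proof}
Let $H=L^2(0,\alpha;\ell^2)$ and $U=\sY=\ell^2$. For $n\ge1$ put $q_n(x):=m\operatorname{sign}\sin(2^n\pi x/\alpha)$ on $(0,\alpha)$, and $q_n:=0$ elsewhere. Consider the channels
\begin{equation}\label{transport}
dX_n=-\partial_xX_n\,dt+q_n(x)X_n\,dW,\qquad X_n(t,0)=u_n(t),\qquad Y_n(t)=X_n(t,\alpha).
\end{equation}
The deterministic part is a delay line. Its semigroup is the right shift, $(\Psi h)(t)=h(\alpha-t)$ for $t<\alpha$, and its transfer function is $e^{-\alpha\lambda}I$. Thus (H) holds.

Let $\delta_n:=8^{-n}\alpha$, and let $\xi_n\in H$ equal $\delta_n^{-1/2}\mathbf 1_{(0,\delta_n)}$ in channel $n$ and zero in the other channels. These vectors are orthonormal. Let $\sE$ be the data space with orthonormal basis $(r_n\xi_n,0)$, so that $s_n(\sE)=r_n$. Sufficiency of the condition is Theorem \ref{thm:path}.

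For necessity, consider the solution with data $(\xi_n,0)$. It stays in channel $n$. For $0<x<\delta_n$ and $t<\alpha-x$ it is given by
\begin{equation}\label{char}
X_n(t,x+t)=\delta_n^{-1/2}\exp\Big(\int_0^tq_n(x+s)\,dW(s)-\frac{m^2t}2\Big).
\end{equation}
By \eqref{rep}, its output $Y^{(n)}$ at time $\alpha-x$ has the $n$th component
\[
\delta_n^{-1/2}+\int_0^{\alpha-x}q_n(x+s)X_n(s,x+s)\,dW(s)=\delta_n^{-1/2}e^{G_n(x)-m^2(\alpha-x)/2},
\]
where $G_n(x):=\int_0^\alpha q_n(x+s)\,dW(s)$. Jensen's inequality gives
\[
\|Y^{(n)}\|_{L^2(0,\alpha;\ell^2)}\ge e^{\bar G_n-\sigma^2/2},\qquad \bar G_n:=\frac1{\delta_n}\int_0^{\delta_n}G_n(x)\,dx .
\]
The functions $q_n$ are orthogonal with norm $\sigma$, so $G_n(0)=\sigma g_n$ with independent standard Gaussian $g_n$. For $0<x<\delta_n$, the functions $q_n(x+\cdot)$ and $q_n$ differ on a subset of $(0,\alpha)$ of measure at most $2^n\delta_n$. Hence $\E|\bar G_n-\sigma g_n|^2\le4\sigma^24^{-n}$, and $\bar G_n-\sigma g_n\to0$ almost surely.

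If the system is pathwise well-posed on $\sE$, then $\sup_nr_n\|Y^{(n)}\|\le\|\mathbf S\|$ almost surely. Therefore $\sup_nr_ne^{\sigma g_n}<\infty$ almost surely. By monotonicity, for every $N$,
\[
r_Ne^{\sigma\sqrt{2\log N}}\le\Big(\sup_nr_ne^{\sigma g_n}\Big)\exp\Big(\sigma\big(\sqrt{2\log N}-\max_{n\le N}g_n\big)\Big).
\]
The right-hand side is bounded in probability by \eqref{max}. The left-hand side is deterministic, so it is bounded.
\end{proof}

\begin{remark}\label{rem:flow}
Taking $r_n=1$, we see that \eqref{transport} is not pathwise well-posed on $\sD$. The $q_n$ are also orthogonal on $(0,\alpha/2)$. The same argument applied to \eqref{char} therefore shows that the states at time $\alpha/2$ issued from the $\xi_n$ are almost surely unbounded in $H$. So \eqref{transport} with $u=0$ has no stochastic flow of bounded operators. In particular, the existence of a flow for every generator $A$ under the condition $\sum_k\|\sM_k\|<\infty$, stated as Theorem 2.3 in the arXiv version of \cite{GP}, requires an additional hypothesis.
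\end{remark}

\subsection{Systems with one input and one output}
The preceding example uses initial states and infinitely many outputs. We finally show that the same constant governs scalar input-output maps. For $\kappa\ge0$ put $w(x):=\exp(\kappa\sqrt{\log(1+|x|)})$, and let $\mathscr H_\kappa$ be the space of $u\in L^2(0,\alpha)$ with
\[
\|u\|^2_{\mathscr H_\kappa}:=\sum_{j\in\mathbb Z}w(j)^2|\hat u(j)|^2<\infty ,
\]
where $\hat u(j)$ are the coefficients in the basis $\alpha^{-1/2}e^{2\pi ijt/\alpha}$. This space contains $H^\varepsilon(0,\alpha)$ for every $\varepsilon>0$.

\begin{theorem}\label{thm:siso}
Let $m,\alpha>0$ and $\kappa\ge0$.
\begin{enumerate}
\item[(i)] If $\kappa\ge m\sqrt{2\alpha}$, every system with $U=\C$ that satisfies {\rm(H)} is pathwise well-posed on $\{0\}\times\mathscr H_\kappa$.
\item[(ii)] If $\kappa<m\sqrt{2\alpha}$, there is a system satisfying {\rm(H)}, with $U=\sY=\C$, a unitary group and one Brownian motion, that is not pathwise well-posed on $\{0\}\times\mathscr H_\kappa$. More precisely, there are smooth deterministic inputs $u_n$ whose outputs $Y^{(n)}$, for $\xi=0$, satisfy
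\[
\sup_n\frac{\|Y^{(n)}\|_{L^2(0,\alpha)}}{\|u_n\|_{\mathscr H_\kappa}}=\infty\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The singular values of the embedding are $1/w(\lfloor n/2\rfloor)\le e^\kappa e^{-\kappa\sqrt{\log n}}$. So (i) follows from Theorem \ref{thm:path}. In the proof of (ii), $c$ denotes constants independent of $n,k,j$.

\emph{Step 1: the system.} Choose $0<\varepsilon<\min\{1,\alpha/2\}$ such that, with $l:=\alpha-2\varepsilon$,
\begin{equation}\label{eps}
\kappa\sqrt{1+\varepsilon}<(1-\varepsilon)m\sqrt{2l}.
\end{equation}
Choose a real trigonometric polynomial $q$ on $\R/\mathbb Z$ with mean zero and $|q|\le m$, and a number $\eta\in(0,1)$, such that $\tilde q(x):=\eta^{-1}\int_0^\eta q(x+y)\,dy$ has $L^2$-norm at least $(1-\varepsilon)m$. A Fej\'er mean of high order of $m\operatorname{sign}\sin2\pi x$ and a small $\eta$ will do. Let $D$ be the degree of $q$.

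Put $\nu_k:=k^{1+\varepsilon}$ for $k\ge1$. Since $|\nu_n-\nu_k|\ge|n-k|\max\{n,k\}^\varepsilon\ge|n-k|^{1+\varepsilon/2}n^{\varepsilon/2}$, we have
\begin{equation}\label{gap}
\sum_{k\ne n}|\nu_n-\nu_k|^{-1}\le c\,n^{-\varepsilon/2}.
\end{equation}
On $H=\ell^2(L^2(\R/\mathbb Z))$ consider
\[
dX_k=\Big(i\nu_kX_k-\frac kl\,\partial_xX_k+u(t)\Big)dt+q(x)X_k\,dW,\qquad Y=\sum_{k\ge1}y_k,\quad y_k:=\int_0^1X_k\,dx .
\]
The group $(T(t)h)_k=e^{i\nu_kt}h_k(\cdot-kt/l)$ is unitary and $\|\sM\|\le m$. The gaps between the $\nu_k$ are at least one, and $CT(t)h=\sum_ke^{i\nu_kt}\int_0^1h_k\,dx$. So $C$ is admissible by Ingham's upper inequality, and $B=C^*$ is admissible by duality. A transfer function is $\mathbb G(\lambda)=\sum_k(\lambda-i\nu_k)^{-1}$. If $\nu_n$ is the frequency nearest to $\operatorname{Im}\lambda$, then $|\lambda-i\nu_k|\ge|\nu_n-\nu_k|/2$. Hence \eqref{gap} shows that $\mathbb G$ is bounded for $\operatorname{Re}\lambda\ge1$. By dominated convergence, $\mathbb G(\lambda)\to0$ as $\lambda\to+\infty$. Thus (H) holds.

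\emph{Step 2: the inputs.} Fix $0\le\phi\in C_c^\infty(0,\varepsilon)$ with $\int\phi=1$, and let $u_n(t):=e^{i\nu_nt}\phi(t)$. With $x_n:=\alpha\nu_n/2\pi$ we have $|\hat u_n(j)|\le c(1+|j-x_n|)^{-2}$ and
$w(j)\le w(x_n)w(j-x_n)\le c\,w(x_n)(1+|j-x_n|)$. Therefore
\begin{equation}\label{inputs}
\|\phi\|_{L^2}\le\|u_n\|_{\mathscr H_\kappa}\le c\exp\big(\kappa\sqrt{(1+\varepsilon)\log n}\big).
\end{equation}
We write $X^{(n)}$ and $y_k^{(n)}$ for the processes produced by the data $(0,u_n)$.

\emph{Step 3: the channels $k\neq n$.} Integration by parts gives
\[
\Big|\int_0^te^{i\nu_k(t-r)}u_n(r)\,dr\Big|\le\frac c{|\nu_n-\nu_k|},\qquad t\le\alpha .
\]
Apply \eqref{moments} to each channel and use \eqref{gap}. For $p\ge2$, the variable $R_n:=\sum_{k\ne n}\|y_k^{(n)}\|_{L^2(0,\alpha)}$ then satisfies $\|R_n\|_{L^p(\Omega)}\le c_pn^{-\varepsilon/2}$. Taking $p>2/\varepsilon$, we see that $R_n\to0$ almost surely. Also $\sum_k|y_k^{(n)}(t)|<\infty$ for a.e.\ $t$, so that
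\[
C\lambda R(\lambda,A)X^{(n)}(t)=\sum_k\frac\lambda{\lambda-i\nu_k}\,y_k^{(n)}(t)\longrightarrow\sum_ky_k^{(n)}(t)\qquad(\lambda\to\infty).
\]
Consequently,
\begin{equation}\label{offdiag}
\|Y^{(n)}\|_{L^2}\ge\|y_n^{(n)}\|_{L^2}-R_n .
\end{equation}

\emph{Step 4: the channel $n$.} The process $\zeta(t,x):=e^{-i\nu_nt}X^{(n)}_n(t,x+nt/l)$ solves $d\zeta=\phi(t)\,dt+q(x+nt/l)\zeta\,dW$ with $\zeta(0)=0$. Hence
\[
\zeta(t,x)=\int_0^t\phi(r)\exp\Big(\int_r^tq(x+ns/l)\,dW(s)-\frac12\int_r^tq(x+ns/l)^2ds\Big)dr\ge0,
\]
and $|y_n^{(n)}(t)|=\int_0^1\zeta(t,x)\,dx$. We apply Jensen's inequality with $r$ distributed according to $\phi$, $t$ uniform on $(\alpha-\varepsilon,\alpha)$ and $x$ uniform on $(0,\eta)$. With the stochastic Fubini theorem this gives
\begin{equation}\label{diag}
\|y_n^{(n)}\|_{L^2}\ge\varepsilon^{-1/2}\int_{\alpha-\varepsilon}^\alpha\!\int_0^\eta\zeta\,dx\,dt\ge\eta\sqrt\varepsilon\,e^{G_n-\sigma^2/2},\qquad G_n:=\int_0^\alpha\chi(s)\,\tilde q(ns/l)\,dW(s).
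\end{equation}
Here $\chi(s)\in[0,1]$ is the probability that $r<s<t$. It equals one on the interval $I:=[\varepsilon,\alpha-\varepsilon]$ of length $l$. Write $G_n=G_n'+G_n''$, where $G_n'$ is the integral over $I$. The families $(G_n')$ and $(G_n'')$ are independent, and $\E|G_n''|^2\le\sigma^2$.

Consider the $\lceil N/D\rceil$ integers $n$ with $N\le n<N(1+1/D)$. The ratio of any two of them is less than $1+1/D$, whereas $j/j'\ge1+1/D$ for $1\le j'<j\le D$. Since $\tilde q$ has mean zero and degree at most $D$, the corresponding functions $s\mapsto\tilde q(ns/l)$ have disjoint Fourier spectra on $I$. The corresponding $G_n'$ are therefore independent centred Gaussian variables with a common variance $v^2\ge(1-\varepsilon)^2m^2l$.

Let $n_N$ be the index in this range at which $G_n'$ is largest. By independence $\E|G''_{n_N}|^2\le\sigma^2$, so \eqref{max} gives
\[
G_{n_N}/\sqrt{\log N}\longrightarrow v\sqrt2\quad\text{in probability.}
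\]
Now $n_N\le2N$, and $v\sqrt2>\kappa\sqrt{1+\varepsilon}$ by \eqref{eps}. Combining \eqref{inputs}, \eqref{offdiag} and \eqref{diag}, we find that $\|Y^{(n_N)}\|_{L^2}/\|u_{n_N}\|_{\mathscr H_\kappa}\to\infty$ in probability. This proves (ii).
\end{proof}

\end{document}
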